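# Entanglement large deviations in the Quantum Symmetric Simple Exclusion Process at arbitrary Rényi index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary distribution of the Rényi-$q$ entropy of $\ell$ sites in the Quantum Symmetric Simple Exclusion Process with $M$ particles on a ring, for every real $q>0$, including the von Neumann case. We prove that the associated Coulomb gas occupies at most two intervals, and we express the rate function through a minimization over their endpoints. At half filling we determine the complete phase diagram. The gap-opening transition is of third order for all $q$. The high-entanglement transition, which occurs for $\ell=M$, has an order that varies with $q$: it is $3$ for $q>3/2$, $4$ for the von Neumann entropy, and infinite for $q=1/2$. At half filling, the von Neumann rate function is elementary outside the gapped phase. Away from half filling, the previously reported count of two or three regimes fails: for every $q$, some parameters give a single regime and others give at least four.

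## I. Introduction

Noisy quantum dynamics turns entanglement into a random variable [1]. Its mean describes a typical realization of the noise, and its large deviations measure how rare the weakly and the maximally entangled states are. The Quantum Symmetric Simple Exclusion Process (Q-SSEP) [2] is one of the few models where both can be studied exactly.

Bernard and Piroli [3] mapped the stationary large deviations of this model to a Coulomb gas. For $q>1$ they reported two or three regimes, separated by third-order transitions. They gave the explicit solution for $q=2$ at half filling and announced solutions for integer $q>1$, deferring the derivations. Related work on the Q-SSEP and on random Gaussian states concerns averages and low cumulants [4–6], or typical dynamics [7,8]. To our knowledge, the large-deviation phase diagram has not been determined for the von Neumann entropy or for non-integer $q$, and it has not been established away from half filling.

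Here we treat all real $q>0$, with proofs. The main difficulty is that the Coulomb-gas potential is not convex, so the shape of the support is not known in advance. We show that the effective potential has at most one local maximum, for all values of the parameters. This gives the rate function in general (Theorem 1). It also gives the full phase diagram at half filling, and the high-entanglement side at any filling (Theorem 2). Away from half filling we find a threshold in the low-entanglement tail, a region with no transition, and a region where a gap appears and then disappears (Theorem 3).

Several parts have precedents. Coulomb-gas phase diagrams for Haar-random many-body states were obtained in [9–11], and a fourth-order von Neumann transition was found there in [10]. Continuously varying orders, given by a different formula, were proposed on analytical and numerical grounds for Gaussian matrices in [12]. We use a version of the wall-pressure formula of [13]. Changes of variables that reveal a hidden convexity were used to obtain one-interval criteria in [14].

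Section II defines the model. Section III sets up the Coulomb gas and proves the two-interval theorem. Section IV presents the phase diagram, and Sec. V lists what remains open. The longer proofs are in the appendices.

## II. The model

The Q-SSEP on a ring of $L$ sites is generated by
$$dH_t=\sum_{j=1}^L\big(c^\dagger_{j+1}c_j\,dW^j_t+c_j^\dagger c_{j+1}\,d\bar W^j_t\big),$$
with independent complex Brownian motions $W^j_t$. We start from a product state of $M$ fermions. The state stays Gaussian, so the Rényi entropy of $\ell$ sites is $S_q=\sum_jh(\lambda_j)$. Here $\lambda_j$ are the eigenvalues of the corresponding block of the covariance matrix, and
$$h(\lambda)=\frac{\ln[\lambda^q+(1-\lambda)^q]}{1-q}.$$
For $q=1$ we set $h=-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)$.

As $t\to\infty$ at fixed $L$, the covariance matrix converges in law to a Haar-random projection of rank $M$ [2]. The law of $S_q$ is then invariant under $\ell\to L-\ell$, $M\to L-M$ and $\ell\leftrightarrow M$. We may therefore assume $\ell\le M\le L/2$. The eigenvalues form a Jacobi ensemble [3,15], with density proportional to
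$$\prod_{j<k}(\lambda_j-\lambda_k)^2\prod_j\lambda_j^{M-\ell}(1-\lambda_j)^{L-M-\ell}.$$
We let $L\to\infty$ with $\ell/L\to\xi$ and $M/L\to m$, where $0<\xi\le m\le1/2$, and we put
$$a=\frac m\xi-1,\qquad b=\frac{1-m}\xi-1 .$$
Thus $0\le a\le b$. The case $a=0$ is $\xi=m$, and the case $a=b$ is half filling.

## III. The Coulomb gas approach

For a probability measure $\mu$ on $[0,1]$, let $\Sigma[\mu]=-\iint\ln|\lambda-\lambda'|\,d\mu\,d\mu$ and
$$\mathcal E_w[\mu]=\Sigma[\mu]+\int V_w\,d\mu,\qquad V_w=-a\ln\lambda-b\ln(1-\lambda)+wh(\lambda).$$
Let $\mu_w$ be the unique minimizer, $e(w)$ the minimum, and $f(w)=e(w)-e(0)$.

By [15, Prop. 2.1], the empirical measure of the $\lambda_j$ satisfies a large-deviation principle at speed $\ell^2$ with rate $\mathcal E_0-e(0)$. This rate is convex. By contraction and Legendre duality, $s=S_q/\ell$ satisfies a large-deviation principle at speed $\ell^2$ with rate
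$$I(s)=\sup_w\,[f(w)-ws].\tag{1}$$

We use the following facts from potential theory [16, Chs. I, II, IV]. There is a constant $F_w$ such that the effective potential
$$\Phi_w(\lambda)=V_w(\lambda)-2\int\ln|\lambda-\lambda'|\,d\mu_w(\lambda')-F_w$$
is continuous with values in $[0,\infty]$ and vanishes on the support of $\mu_w$. Let $S\subset[0,1]$ be a finite union of intervals, with equilibrium measure $\omega_S$. Then
$$F_w\le F_w(S):=\int V_w\,d\omega_S-2\ln\operatorname{cap}S,\tag{2}$$
with equality when $S$ is the support. Since $|\lambda-\lambda'|\le1$, we also have
$$\Phi_w\ge V_w-F_w.\tag{3}$$

Uniqueness and lower semicontinuity make $\mu_w$ weakly continuous in $w$ and in $b>0$. Hence $s(w):=f'(w)=\int h\,d\mu_w$ is continuous. It is strictly decreasing, because $s(w)=s(w')$ with $w\ne w'$ would give $\mu_w=\mu_{w'}$ and force $h$ to be constant on the support. As $I$ is finite exactly on $(0,\ln2)$, the map $w\mapsto s(w)$ is a bijection onto that interval, and $I'(s(w))=-w$. We label points by either $s$ or $w$. A *regime* is a maximal interval on which $I$ is real analytic.

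For fixed $\lambda$, the value $\Phi_w(\lambda)$ is **convex** in $(b,w)$, and so continuous where finite. Indeed, take two parameter values and form a convex combination of the two functions $V-\Phi$. It is twice the logarithmic potential of a probability measure plus a constant, and it lies below the combined $V$. By the principle of domination [16, Thm. II.3.2], it lies below the function $V-\Phi$ of the combined parameters.

The next notion extends "local maximum of $\Phi_w$" to points that may lie in the support. We call $c\in(0,1)$ a *crest* of an atomless probability measure $\mu$ on $[0,1]$ if
$$V_w'(c)=2\int\frac{d\mu(\lambda)}{c-\lambda},\qquad V_w''(c)+2\int\frac{d\mu(\lambda)}{(c-\lambda)^2}\le0 .\tag{4}$$

**Lemma 1.** *Let $q>0$, $a,b\ge0$ and $w\in\mathbb R$. Then $\mu$ has at most one crest, and it has none if $qw\le a+b+2$. Every crest lies in $[\lambda_q,1-\lambda_q]$, where $\lambda_q\in(0,1/2)$ depends only on $q$.*

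The proof is in Appendix A. Note that $a+b+2=1/\xi$.

**Theorem 1.** *For all $q>0$, $0<\xi\le m\le1/2$ and $w\in\mathbb R$, the support of $\mu_w$ consists of one or two intervals. It is one interval if $w\le1/(q\xi)$. The rate function is given by (1), with*
$$e(w)=\int_0^1\min_S\Big[\int V_w\,d\omega_S-2t\ln\operatorname{cap}S\Big]dt,\tag{5}$$
*where $S$ runs over unions of at most two intervals in $[0,1]$.*

*Proof.* Each gap of the support contains a local maximum of $\Phi_w$, which is a crest. Lemma 1 gives the first two claims.

For (5) we follow Buyarov and Rakhmanov [17] and vary the mass. Put $e_t=\min_\mu(t^2\Sigma[\mu]+t\int V_w\,d\mu)$. The minimizer is the one for the potential $V_w/t$, which has the same form as $V_w$. Its support therefore has at most two components. The function $e_t/t$ is concave, and for almost every $t$ we have $de_t/dt=2t\Sigma[\mu]+\int V_w\,d\mu$ at the minimizer. By (2), this is the integrand of (5). Finally, $e_t\to0$ as $t\to0$. ∎

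We record two consequences. Lemma 1 prevents $\Phi_w$ from vanishing on an interval outside the support. Together with the continuity of $\mu_w$ and $\Phi_w$, this shows that having two intervals is an open condition on the parameters. It also shows that the edges vary continuously along any family of one-interval supports.

## IV. The exact solution

### A. Transitions and their orders

Below, $C$ denotes positive constants that may depend on $q$, $\xi$ and $m$.

**Theorem 2.** *Let $q>0$.*

*(i) At any filling, consider the range $w<1/(q\xi)$, which contains all entropies above the mean. If $\xi<m$, then $I$ is analytic in this range. If $\xi=m$, it has exactly one singular point $s_-=s(w_-)$ there, at which the support detaches from $\lambda=0$. We have $w_-<0$ for $q>1/2$, and $w_-=0$ for $q\le1/2$. Let $I_*$ be the analytic continuation of $I$ from $s<s_-$. As $\delta=s-s_-\downarrow0$,*
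$$I(s)-I_*(s)=\begin{cases}(C+o(1))\,\delta^{2/(1-2q)},&0<q<1/2,\\ \exp[-(C+o(1))/\delta],&q=1/2,\\ (C+o(1))\,\delta^{4q/(2q-1)},&1/2<q<3/2,\\ (C+o(1))\,\delta^3/\ln(1/\delta),&q=3/2,\\ (C+o(1))\,\delta^3,&q>3/2.\end{cases}\tag{6}$$

*(ii) At $m=1/2$ there is exactly one further singular point $s_+=s(w_+)$, with $w_+\ge1/(q\xi)$. The support has a gap, centered at $\lambda=1/2$, exactly when $w>w_+$. As $s\uparrow s_+$, the function $I$ exceeds its continuation from $s>s_+$ by $(C+o(1))(s_+-s)^3$.*

*At half filling there are thus exactly two regimes if $\xi<1/2$, and exactly three if $\xi=1/2$.*

The proof is in Appendix C. At half filling, the formulas of Appendix B give $e(w)$ in every regime from at most two endpoint equations.

For $\xi=m=1/2$ and $w_-\le w\le w_+$, the support is $[0,1]$. By (B1), $I$ is then exactly quadratic, for every $q$. The conditions $K_\pm=0$ of Appendix C become
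$$\frac1{w_+}=\Big\langle\frac{\lambda(1-\lambda)h'}{1-2\lambda}\Big\rangle,\qquad \frac1{w_-}=-\frac14\big\langle(1-2\lambda)h'\big\rangle,\tag{7}$$
where the averages are over the arcsine law on $[0,1]$. The second average diverges for $q\le1/2$. For $q=2$ we recover the values $w_+=1+\sqrt2$ and $w_-=-2-\sqrt2$ of [3].

### B. The von Neumann entropy at half filling

**Corollary.** *Let $q=1$ and $m=1/2$, and put $y_0=1-2\xi$. For $0<y<1$ define*
$$w=\frac{2a}y-\frac2{1-y},\qquad v=\frac{(1-y)(3-y)}4+\ln\frac{1+y}2 .$$
*If $\xi<1/2$, the rate function for $s\ge s_+$ is given parametrically by*
$$s=\ln2-wv-(2a+1)\ln\frac{1+y}2-(a+1)(1-y),$$
$$I=\frac{w^2v}2+a^2\ln\frac y{y_0}-\frac12\ln\frac{1-y}{1-y_0}-\frac{(2a+1)^2}2\ln\frac{1+y}{1+y_0}.$$
*Here $y\ge\cos\gamma$, where $\gamma\in(0,\pi/2)$ is the root of $a(1-\cos\gamma)(1-\gamma^{-1}\sin\gamma)=\cos\gamma$.*

*If $\xi=1/2$, then $w_-=-2$, $s_-=1/2$ and $w_+=4/(\pi-2)$. The same formulas, without the $a^2$ term, hold for $s>1/2$. For $s_+\le s\le1/2$,*
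$$I(s)=\frac{(s-2\ln2+1)^2}{2(3/4-\ln2)} .$$

*Proof.* Put $\zeta=2\lambda-1$, so that $dh/d\zeta=-\operatorname{artanh}\zeta$. Let the support be $|\zeta|\le r<1$, and set $y=\sqrt{1-r^2}$. The arcsine averages on this interval are
$$\Big\langle\frac1{1-\zeta^2}\Big\rangle=\frac1y,\qquad\langle\zeta\operatorname{artanh}\zeta\rangle=1-y,\qquad\Big\langle\frac{\operatorname{artanh}\zeta}\zeta\Big\rangle=\frac{\arcsin r}r .$$
The edge conditions of Appendix B reduce to $\langle\zeta\,\partial_\zeta V_w\rangle=2$, which is the formula for $w$. By (B2), $dQ[h]/dr=(1-y)^2/(2r)$, and hence $Q[h]=v$. Differentiation shows that the stated $s$ and $I$ solve $ds=-v\,dw$ and $dI=-w\,ds$. They also satisfy $s\to\ln2$ as $y\to1$, and $I=0$ at $w=0$ when $a>0$.

At $w_+$, the condition $K_+=0$ in the $u$ picture reads $\langle\zeta^{-1}\partial_\zeta V_w\rangle=0$. With $r=\sin\gamma$, this is the equation for $\gamma$.

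For $a=0$, Eq. (7) gives $w_\pm$. The quadratic piece has $f''=-v|_{y=0}$, and it matches the parametric formulas at $y=0$. ∎

As a check on (6), take $a=0$ and expand at small $y$. One finds $I-I_*\sim(s-1/2)^4/[192\,(3/4-\ln2)^4]$, a fourth-order transition.

### C. Away from half filling

**Theorem 3.** *Let $q>0$ and $d=b-a=(1-2m)/\xi$.*

*(i) For all sufficiently large $w$, the support has two components if $d\le2$, and one if $d>2$. As $s\to0$,*
$$I(s)\sim\frac{\kappa}{\min(q,1)}\ln\frac1s,\qquad\kappa=\frac m\xi-\frac{[\max(2-d,0)]^2}8 .$$

*(ii) Fix $\xi/m<1$. If $m$ is small enough, $I$ is analytic on all of $(0,\ln2)$.*

*(iii) Fix $\xi/m\le1$. If $d-2$ is positive and small enough, the set of $w$ with a two-interval support is nonempty and bounded. If moreover $\xi=m$, so that $m$ is slightly below $1/4$, then $I$ has at least three singular points.*

The proof is in Appendix D. Parts (ii) and (iii) show that the count of two or three regimes in [3], which Theorem 2 confirms at half filling, does not extend to all fillings. This is so already for $q=2$.

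## V. Conclusions

We have obtained the stationary entanglement rate function of the closed Q-SSEP for every $q>0$, together with its complete phase diagram at half filling. The order of the high-entanglement transition is set by the behavior of $h$ near $\lambda=0$, and it depends on $q$.

For $m<1/2$ and $w\ge1/(q\xi)$, the rate function is determined by (5), but we have not classified all of its singularities. In particular, we do not know whether the set of $w$ with a two-interval support is always connected. Large deviations at finite times, and in the boundary-driven chain, are outside the scope of this work.

## Appendix A: Proof of Lemma 1

Put $\zeta=2\lambda-1=\tanh\theta$, $T=\tanh q\theta$, $A=a+b+2$ and $d=b-a$. We use
$$\lambda-\lambda'=\frac{\sinh(\theta-\theta')}{2\cosh\theta\cosh\theta'},\qquad -\frac{dh}{d\theta}=\chi:=\frac{q\,(T-\zeta)}{q-1},$$
with $\chi=\theta\,\mathrm{sech}^2\theta$ for $q=1$. By the chain rule, (4) is equivalent to $Y=0$ and $Y'\le0$, where
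$$Y=Z(\theta)-2\int\coth(\theta-\theta')\,d\mu,\qquad Z=d+A\zeta-w\chi,$$
and $Y'$ is computed under the integral sign. At a crest, therefore,
$$Z=2\int\coth(\theta-\theta')\,d\mu,\qquad -Z'\ge2\int[\coth^2(\theta-\theta')-1]\,d\mu>0.\tag{A1}$$

*No crest for $w<0$.* If $q\le1$, then $h$ is concave and $V_w$ is convex, so (4) is impossible.

Let $q>1$ and $\gamma=-wq/(q-1)>0$. By reflection we may assume $\theta\ge0$. Set $P=(\gamma-A)(1-\zeta)-\gamma(1-T)$. Then $Z=2+2b+P$. Since $q(1+T)\ge1+\zeta$,
$$-Z'=(\gamma-A)(1-\zeta^2)-\gamma q(1-T^2)\le(1+\zeta)P .$$
So (A1) forces $P>0$ and $-Z'\le2P$. But (A1) and Jensen's inequality give $-Z'\ge Z^2/2-2\ge2P+P^2/2$, a contradiction.

*Location for $w\ge0$.* We have $Z'\cosh^2\theta=A-wR(\theta)$, where
$$R=\frac q{q-1}\Big(\frac{q\cosh^2\theta}{\cosh^2q\theta}-1\Big),$$
and $R=1-2\theta\tanh\theta$ for $q=1$. The function $R$ decreases strictly in $|\theta|$, starting from $R(0)=q$, and it is eventually negative. A crest needs $wR>A$. This gives $qw>A$, and it bounds $|\theta|$ in terms of $q$ alone.

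*Uniqueness for $w>0$.* Suppose $\theta_1\ne\theta_2$ are crests. Put $p=\max(q,1)$, $t=\tanh p\theta$ and $\Delta=\theta_1-\theta_2$. Consider
$$\mathcal L[Y]=\frac{dY}{dt}(t_1)+\frac{dY}{dt}(t_2)-2\,\frac{Y(t_1)-Y(t_2)}{t_1-t_2}.$$
The crest conditions give $\mathcal L[Y]\le0$. The functional $\mathcal L$ annihilates $1$ and $t$.

Let $y$ be either $\tanh\theta$ or $-\coth(\theta-\theta')$. Then $y'(\theta_i)=v_i^2$ and $y(\theta_1)-y(\theta_2)=v_1v_2\sinh\Delta$, with $v_i=1/\cosh\theta_i$ or $v_i=1/\sinh(\theta_i-\theta')$ respectively. With $z_i=v_i\cosh p\theta_i$,
$$p\,\mathcal L[y]=z_1^2+z_2^2-2z_1z_2\,\frac{p\sinh\Delta}{\sinh p\Delta}\ge0,$$
and the inequality is strict if $p>1$.

If $q>1$, then $Y$ is an affine function of $t=T$ plus a positive combination of such functions $y$. Hence $\mathcal L[Y]>0$.

If $q\le1$, then $t=\zeta$, and it suffices to show $\mathcal L[-\chi]>0$. By the trapezoid rule, this holds if $-\partial_\zeta^3\chi>0$. For $q=1$, this derivative equals $4/(1-\zeta^2)^2$. For $q<1$, it equals $q\,\partial_\zeta^3T/(1-q)$. This is positive, because $T(\zeta)$ is increasing and has Schwarzian derivative $2(1-q^2)/(1-\zeta^2)^2>0$.

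In all cases $\mathcal L[Y]>0$, a contradiction. ∎

## Appendix B: Measures supported on one interval

We use two pictures, each with a coordinate $x\in[0,1]$ and a potential $W=W_0+wH$. We call the endpoints of $[0,1]$ walls.

- In the *$\lambda$ picture*, $x=\lambda$, $W=V_w$ and $H=h$.
- In the *$u$ picture*, available for $a=b$, we take $x=u=4\lambda(1-\lambda)$, $W_0=-2a\ln u$ and $H(u)=2h(\lambda)$. This $H$ is increasing, and analytic on $(0,1]$, including at $u=1$.

For $a=b$, the measure $\mu_w$ is symmetric and $|u-u'|=4|\lambda-\lambda'||1-\lambda-\lambda'|$. So the image of $\mu_w$ is the minimizer for $W$. Its effective potential is $2\Phi_w$, and its energy is $2e(w)$ plus a constant.

In both pictures, as $x\to0$, we have $H'\sim Cx^{q-1}$ for $q<1$, $H''\sim-Cx^{q-2}$ for $q<2$, and $H''=O(1)$ for $q\ge2$.

Let $W$ be finite on $J=[\alpha,\beta]$. Write $x=\alpha+(\beta-\alpha)t$ with $t=(1+\cos\phi)/2$, and let $\langle\cdot\rangle$ be the average over $\phi\in[0,\pi]$. Let $\hat W_k$ be the cosine coefficients of $W$. The expansion
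$$\ln|x-x'|=\ln\frac{\beta-\alpha}4-2\sum_{k\ge1}\frac{\cos k\phi\cos k\phi'}k$$
shows that exactly one signed measure of mass one on $J$ has an effective potential that is constant on $J$. It is
$$d\sigma_J=\frac1\pi\Big(1-\frac12\sum_kk\hat W_k\cos k\phi\Big)d\phi .$$
Its energy is
$$E(\alpha,\beta,w)=\langle W\rangle-\ln\frac{\beta-\alpha}4-\frac12Q[W],\qquad Q[W]=\frac14\sum_kk\hat W_k^2.\tag{B1}$$
If the minimizer has support $J$, it equals $\sigma_J$.

These formulas remain valid at a wall where $H$ is singular. There, $\partial_\phi W$ lies in $L^{1+\eta}$ for some $\eta>0$. In this norm it is continuous in all parameters, and analytic in $w$ and in a free edge. By the Riesz and Hausdorff–Young theorems, $\sigma_J$ has an $L^{1+\eta}$ density and $Q$ is a bounded quadratic form of $\partial_\phi W$. So $E$ has the same continuity and analyticity.

*Derivatives.* Put $r=(\beta-\alpha)/2$ and $rW'=p_0/2+\sum_{k\ge1}p_k\cos k\phi$. Then
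$$2k\hat W_k=p_{k-1}-p_{k+1},\qquad4r\,\partial_\beta\hat W_k=p_{k-1}+2p_k+p_{k+1}.$$
The sum for $\partial_\beta Q$ telescopes to $(p_0+p_1)^2/(16r)$. Using reflection for $\partial_\alpha$, we get
$$\partial_\beta Q=\frac{\langle(x-\alpha)W'\rangle^2}{2(\beta-\alpha)},\qquad\partial_\alpha Q=-\frac{\langle(x-\beta)W'\rangle^2}{2(\beta-\alpha)}.\tag{B2}$$
Define $K_+=\langle(x-\alpha)W'\rangle-2$ and $K_-=\langle(x-\beta)W'\rangle-2$. Equation (B2) and an integration by parts give
$$\partial_\alpha E=\frac{K_-^2}{4(\beta-\alpha)},\qquad\partial_\beta E=-\frac{K_+^2}{4(\beta-\alpha)},\qquad\partial_\alpha K_+=\partial_\beta K_-=\frac{K_--K_+}{2(\beta-\alpha)}.\tag{B3}$$
The first two identities are the pressure formula, cf. [13]. All of them extend to a wall by continuity when their terms are finite.

*Free edges.* We call an edge free if it lies in $(0,1)$. Since $K_+=(\beta-\alpha)\partial_\beta F_w(J)$, Eq. (2) gives $K_+=0$ at a free right edge. Likewise $K_-=0$ at a free left edge.

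Suppose $K_+=0$, and put $g=(x-\alpha)W'$. Summing the series for $\sigma_J$ gives Tricomi's formula,
$$2\int\frac{d\sigma_J(x)}{z-x}=\sqrt{\frac{z-\beta}{z-\alpha}}\,\Big\langle\frac{g(x)}{z-x}\Big\rangle .$$
Let $D(z)=\langle(g(z)-g(x))/(z-x)\rangle$. Let $\Psi$ be the effective potential of $\sigma_J$, normalized to vanish on $J$. Then
$$\frac{d\sigma_J}{dx}=\frac{D(x)}{2\pi}\sqrt{\frac{\beta-x}{x-\alpha}},\qquad\Psi'(x)=D(x)\sqrt{\frac{x-\beta}{x-\alpha}}\quad(x>\beta).\tag{B4}$$
Another integration by parts gives $D(\beta)=2\langle tg'\rangle=2\,\partial_\beta K_+$.

For the minimizer, $D(\beta)\ge0$. If $D(\beta)=0$, then $\Psi'$ and $\Psi''$ tend to $0$ as $x\downarrow\beta$, and $\beta$ is a crest by monotone convergence. If $D(\beta)>0$, then $\Psi''\to\infty$, and $\beta$ is not a crest. Thus
$$\text{a free edge }\beta\text{ is a crest}\iff\partial_\beta K_+=0,\tag{B5}$$
and similarly for $\alpha$. In the $u$ picture, "crest" refers to the two corresponding values of $\lambda$.

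*Analyticity.* Suppose that on an open interval of $w$ the support is one interval, and that each edge either stays at a wall or is free and not a crest. By (B3), the Jacobian of the edge equations is diagonal, and by (B5) it is invertible. So the edges and the energy are analytic in $w$. The derivative of $E$ in a free edge vanishes to second order, so the second $w$-derivative of the energy is $-Q[H]<0$. Hence $I$ is analytic there as well.

## Appendix C: Proof of Theorem 2

*Step 1: the singular points.* If $a<b$, we use the $\lambda$ picture and $w<1/(q\xi)$. There is then no crest. If $a=b$, we use the $u$ picture and all $w$. By symmetry and Lemma 1, a crest can then only lie at $\lambda=1/2$, that is, at $u=1$.

In both cases the effective potential has no local maximum in $0<x<1$ outside the support. So the support is one interval, and it equals the zero set of the effective potential. By Appendix B, $I$ can be singular only where an edge leaves a wall at which $W$ is finite. There are two such walls.

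- The *outer wall* is $x=0$, when $a=0$. By convexity, $\{w:\Phi_w(0)=0\}$ is a closed interval. It contains $[0,\infty)$. Indeed, for $w\ge0$ we have $V_w\ge V_w(0)$, so if $\alpha=\min\operatorname{supp}\mu_w>0$, then $\Phi_w(0)<\Phi_w(\alpha)=0$. By (2) and (3) with a fixed $S$, $\Phi_w(0)\to\infty$ as $w\to-\infty$. The set is therefore $[w_-,\infty)$, with $w_-\le0$.
- The *central wall* is $u=1$, when $a=b$. The closed interval $\{w:\Phi_w(1/2)=0\}$ contains all $w\le1/(q\xi)$, by Theorem 1 and symmetry. By (2) and (3), $\Phi_w(1/2)\to\infty$ as $w\to\infty$. The set is therefore $(-\infty,w_+]$.

*Step 2: an integral for the singular part.* Let $w_c$ be $w_-$ or $w_+$. For the central wall, reflect $x\to1-x$, so that in both cases the moving edge is $\alpha$ and the wall is $0$.

Near $w_c$, the other edge either stays at a wall, or is free with $\partial_\beta K_+>0$. In the first case put $\beta(\alpha,w)=1$. In the second case define $\beta(\alpha,w)$ by $K_+=0$, for small $\alpha\ge0$. This is possible because $K_+$ and $\partial_\beta K_+$ are continuous up to $\alpha=0$. Set
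$$k(\alpha,w)=K_-(\alpha,\beta(\alpha,w),w),\qquad E_*(w)=E(0,\beta(0,w),w).$$
The function $E_*$ is analytic near $w_c$, and it is the energy on the attached side. On the detached side, the edge $\alpha_w$ tends to $0$ as $w\to w_c$ and solves $k(\alpha_w,w)=0$. By (B3), the energy there exceeds $E_*$ by
$$\mathcal R(w)=\int_0^{\alpha_w}\frac{k(\alpha,w)^2}{4(\beta-\alpha)}\,d\alpha.\tag{C1}$$
Also by (B3), with $G=(\beta-x)W'$,
$$\partial_\alpha k=-\langle(1-t)G'\rangle+O(k^2).\tag{C2}$$
Write $\epsilon=|w-w_c|$.

*Step 3: the central wall, and the outer wall for $q>1/2$.* Here $k$ is continuous up to $\alpha=0$, so $k(0,w_c)=0$. By (B3), $\partial_wk(0,w_c)=\langle(x-\beta)H'\rangle$. This is nonzero at the central wall, because $H$ is monotone. At the outer wall, $W_0'\ge0$, and $k=0$ gives
$$w_c\langle(x-\beta)H'\rangle=2+\langle(\beta-x)W_0'\rangle\ge2 .$$
So the derivative is again nonzero, and $w_-<0$.

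We claim that, as $(\alpha,w)\to(0,w_c)$,
$$k(\alpha,w)=k(0,w)-(C+o(1))\,\varphi(\alpha).\tag{C3}$$
At the central wall, $\varphi=\alpha$. At the outer wall, $\varphi$ is $\alpha^{q-1/2}$, $\alpha\ln(1/\alpha)$ or $\alpha$, for $q<3/2$, $q=3/2$ or $q>3/2$ respectively. There are three cases to check.

(a) *Outer wall, $q\le3/2$.* Since $w_c<0$, we have $G'\sim Cx^{q-2}$. The average in (C2) is then asymptotic to a positive multiple of $\int_0^1(\alpha+\beta t)^{q-2}t^{-1/2}dt$. Integrating in $\alpha$ gives (C3).

(b) *Outer wall, $q>3/2$.* The average in (C2) is continuous up to $\alpha=0$. At $(0,w_c)$ it equals $\frac12\langle(G(x)-G(0))/x\rangle$, and we must show that this is positive. From
$$(1-\lambda)h'(\lambda)=\frac q{q-1}\Big(1-\frac{\lambda^{q-1}}{\lambda^q+(1-\lambda)^q}\Big)<h'(0)$$
and $w_c<0$, we get $(1-x)W'(x)>W'(0)$ on $(0,1)$. In the $u$ picture this uses $(1-u)H'(u)=(1-2\lambda)h'(\lambda)/2$ for $\lambda\le1/2$.

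Since $k=0$, we have $-2=\langle G\rangle>W'(0)\langle(\beta-x)/(1-x)\rangle$. Hence $W'(0)<-2$. Moreover,
$$\frac{G(x)-G(0)}x=G(x)+\frac{(1-x)G(x)-G(0)}x>G(x)-W'(0).$$
The average of the right side is $-2-W'(0)>0$, as required.

(c) *Central wall.* In the unreflected coordinate $u$, we need $D(1)>0$ at $w_+$. Suppose $D(1)=0$. Since $W$ is analytic at $u=1$, Eq. (B4) gives
$$W'(1)=2\int\frac{d\sigma_J}{1-u},\qquad W''(1)=-2\int\frac{d\sigma_J}{(1-u)^2}.$$
Hence $W'(1)+W''(1)\le0$. On the other hand,
$$h=\ln2-\frac q2(1-u)+\frac{q(q^2+q-3)}{12}(1-u)^2+\cdots,$$
which gives $W'(1)+W''(1)=w_+q^2(q+1)/3>0$. This contradiction proves (C3).

By (C3), $k(0,w)\sim C\epsilon$ on the detached side, and $\varphi(\alpha_w)\sim C\epsilon$. Rescaling $\alpha$ by $\alpha_w$ in (C1) gives $\mathcal R\sim C\epsilon^2\alpha_w$. For the three forms of $\varphi$, this is $C\epsilon^{4q/(2q-1)}$, $C\epsilon^3/\ln(1/\epsilon)$ and $C\epsilon^3$.

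*Step 4: the outer wall for $q\le1/2$.* As $\alpha\to0$, we have $\langle(\beta-x)H'\rangle\sim Cj(\alpha)$. Here $j=\alpha^{q-1/2}$ for $q<1/2$, and $j=\ln(1/\alpha)$ for $q=1/2$. So for $w<0$, as $(\alpha,w)\to(0,w_c)$,
$$k=-k_0+o(1)+(C+o(1))\,|w|\,j(\alpha),$$
where $k_0\ge2$ is the limit of $2+\langle(\beta-x)W_0'\rangle$. Since $j\to\infty$, the equation $k(\alpha_w,w)=0$ forces $w_c=0$ and $j(\alpha_w)\sim C/\epsilon$.

For $q<1/2$, Eq. (C1) gives
$$\mathcal R\sim C\alpha_w\int_0^1(\tau^{q-1/2}-1)^2d\tau\sim C\epsilon^{2/(1-2q)} .$$
For $q=1/2$, it gives $\mathcal R=O(\alpha_w)$. For each fixed $\eta>0$ and small $\epsilon$, we also have $k\ge k_0\eta/2$ on $\alpha\le\alpha_w^{1+\eta}$. Hence $\ln\mathcal R\sim\ln\alpha_w\sim-C/\epsilon$.

*Step 5: the Legendre transform.* Let $f_*$ be the continuation of $f$ from the attached side. Then $f-f_*$ equals $\mathcal R$ in the $\lambda$ picture and $\mathcal R/2$ in the $u$ picture. By continuity of $Q[H]$, the derivative $f''$ is continuous and negative at $w_c$.

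Let $w$ and $w_*$ maximize $f(w)-ws$ and $f_*(w)-ws$ near $w_c$. Both $w-w_c$ and $w_*-w_c$ are asymptotic to $(s-s(w_c))/f''(w_c)$. Moreover,
$$(f-f_*)(w_*)\le I(s)-I_*(s)\le(f-f_*)(w).$$
This proves (6) and part (ii). The difference $I-I_*$ vanishes on one side only, so $s_\pm$ are indeed singular. ∎

## Appendix D: Proof of Theorem 3

Put $\bar q=\min(q,1)$. Then $h(\lambda)=\lambda^{\bar q+o(1)}$ as $\lambda\to0$.

*Localization for $d>2$.* Fix $a$ and $b_1>a+2$. We claim that the support lies in $[0,\lambda_q)$ whenever $b\ge b_1$, $w\ge0$ and $b+w$ is large enough.

Define $\varepsilon\in(0,1/2)$ by $2b\varepsilon+wh(\varepsilon)=1$. Then $\varepsilon\to0$ as $b+w\to\infty$. Taking $S=[0,\varepsilon]$ in (2) gives
$$F_w\le(a+2)\ln(4/\varepsilon)+1 .$$
Choose $\tau<1$ with $\tau b_1>a+2$. For $\lambda\ge1-\varepsilon^\tau$, we have $V_w\ge\tau b_1\ln(1/\varepsilon)$. For $\lambda_q\le\lambda\le1-\varepsilon^\tau$,
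$$V_w\ge b\lambda_q+wh(\varepsilon^\tau)\ge\min\Big\{\frac{\lambda_q}{2\varepsilon},\frac{h(\varepsilon^\tau)}{h(\varepsilon)}\Big\},$$
which grows like a power of $1/\varepsilon$. Both bounds eventually exceed $F_w$, so (3) proves the claim.

By Lemma 1, the support is then one interval whose edges are not crests. This proves the case $d>2$ of the first statement of (i). If $a>0$ and $b$ is large, it applies to every $w\ge0$, and both edges are free. Appendix B and Theorem 2(i) then give (ii).

*Two intervals for $d\le2$.* By (2) and (3), $1/2$ is outside the support for large $w$. Suppose the support lies in $\theta<0$, with right edge $-\theta_0$. Then
$$\Phi_w(\theta_0)-\Phi_w(-\theta_0)=2d\theta_0-2\int\ln\frac{\sinh(|\theta'|+\theta_0)}{\sinh(|\theta'|-\theta_0)}\,d\mu_w<(2d-4)\theta_0\le0 .$$
This contradicts $\Phi_w\ge0$. The same argument with $-d$ in place of $d$ excludes a support in $\theta>0$. So there are two components.

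*The tail.* Let $wh(\varepsilon)=1$, so that $\varepsilon=w^{-1/\bar q+o(1)}$. Spread mass $1-p$ uniformly on $[0,\varepsilon]$ and mass $p$ uniformly on $[1-\varepsilon,1]$. The energy is $\kappa(p)\ln(1/\varepsilon)+O(1)$, where
$$\kappa(p)=(1-p)^2+p^2+a(1-p)+bp,\qquad\min_{0\le p\le1}\kappa(p)=\kappa .$$
Conversely, (2) gives $F_w=O(\ln w)$. By (3), the support lies within $\varepsilon'=w^{-1/\bar q+o(1)}$ of $\{0,1\}$. All terms of the energy are nonnegative, so $e(w)\ge\kappa\ln(1/\varepsilon')$. Hence $f(w)\sim(\kappa/\bar q)\ln w$, and (1) gives the tail in (i).

*Re-entrance.* Let $\mathcal T$ be the open set of $w$ with a two-interval support. It is nonempty for $b=a+2$, and hence for $b$ slightly larger. For $b>a+2$ it is bounded, by Theorem 1 and part (i).

Now let $a=0$, and let $w_c$ be $\inf\mathcal T$ or $\sup\mathcal T$. These two points are distinct and positive, so both differ from $w_-$. It remains to show that each is singular.

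At $w_c$, and for nearby $w$ on the side away from $\mathcal T$, the support is $[0,\beta(w)]$. Here $\beta(w)\to\beta_c:=\beta(w_c)$, and
$$K_+=b\big[(1-\beta)^{-1/2}-1\big]-2+wP(\beta)=0,\qquad P(\beta)=\langle\lambda h'\rangle .$$
The function $P$ is analytic on $(0,1)$ and positive for $\beta\le1/2$, so its zeros are isolated. If $K_+=P=0$, then $\beta=1-(1+2/b)^{-2}$, which is strictly monotone in $b$. Thus $P(\beta_c)\ne0$ whenever $b-2$ is positive and small.

Suppose first that $\partial_\beta K_+=0$ at $w_c$. Near $\beta_c$, the equation $K_+=0$ defines $w$ as a nonconstant analytic function of $\beta$, with a critical point at $\beta_c$. So $|\beta'(w)|\to\infty$. By (B2), $f'''=-P^2\beta'/(2\beta)$ is unbounded, and $f$ is singular.

Otherwise $K_+=0$ has an analytic solution $\beta_1(w)$ through $\beta_c$. Put $e_1(w)=E(0,\beta_1(w),w)$. It equals $e(w)$ on the side away from $\mathcal T$. Take $w_n\in\mathcal T$ with $w_n\to w_c$. It suffices to show that $e(w_n)\ne e_1(w_n)$ for large $n$.

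Limits of crests are crests. Indeed, crests stay in $[\lambda_q,1-\lambda_q]$, and the second condition in (4) bounds the second moment of $(c-\lambda)^{-1}$. So both conditions pass to weak limits. In particular, the crests in the gaps of $\mu_{w_n}$ converge to the unique crest $c_*$ of $\mu_{w_c}$. By (B5), $c_*\ne\beta_c$.

- Suppose $c_*>\beta_c$. Fix $\hat\beta\in(\beta_c,c_*)$, and minimize $\mathcal E_{w_n}$ over measures on $[0,\hat\beta]$. These minimizers converge to $\mu_{w_c}$. For large $n$ they have no gap, since otherwise $\mu_{w_c}$ would have a second crest. Their supports contain $0$, as in Step 1 of Appendix C, and their right edges tend to $\beta_c$. So their energy is $e_1(w_n)$. They differ from $\mu_{w_n}$, and hence $e(w_n)<e_1(w_n)$.

- Suppose $c_*<\beta_c$. Let $\sigma=\sigma_{[0,\beta_1(w_n)]}$. Since $D(\beta_c)>0$, Eq. (B4) gives a fixed $\eta>0$ such that $\Psi\ge0$ on $[0,\beta_c+\eta]$ for large $n$, and $\Phi_{w_c}(\beta_c+\eta)>0$. The only gap of $\mu_{w_n}$ lies near $c_*$, so $\mu_{w_n}$ has no mass beyond $\beta_c+\eta$. Therefore
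$$e(w_n)-e_1(w_n)=\int\Psi\,d\mu_{w_n}+\Sigma[\mu_{w_n}-\sigma]>0 .$$
The last term is the energy of a neutral measure, which is positive unless the measure is zero. It is not zero, because the analytic density of $\sigma$ cannot vanish on a gap.

So $f$ is singular at $w_c$. If $I$ were analytic at $s(w_c)$, then $I''=1/Q[h]>0$ there, by continuity from the one-interval side. This would make $f$ analytic at $w_c$. Hence $I$ is singular at $w_-$, $\inf\mathcal T$ and $\sup\mathcal T$. ∎
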